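# Radial Reconfiguration on a Prescribed Network: An Exact Algorithm and Conditional Lower Bounds in Terms of the Number of Bonds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the difficulty of capacitated radial reconfiguration depends on the network topology. Let a bi-connected network have $n$ nodes, $m$ edges and $\beta$ bonds, that is, partitions of the nodes into two connected sets. We find a minimum-loss feasible configuration, for any number of sources, in $O(m\beta^2)$ arithmetic operations. Our main result is a converse that holds network by network. Whenever $\beta\ge n^8$, Subset Sum with $\Omega(\log\beta/(\log\log\beta)^2)$ numbers reduces, non-uniformly, to single-source feasibility on that same network. If Subset Sum needs exponential-size circuits at all large lengths, feasibility therefore needs circuits of size $\beta^{\Omega(1/(\log\log\beta)^2)}-n^{O(1)}$. We also prove, unconditionally, that algorithms which see the loads only through overload tests need $\beta$ tests, up to a factor polynomial in $n$.

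## 1 Introduction

Power, gas and water networks are built with loops but are often operated radially. The operator must choose a forest of lines that delivers the supplies to the demands without overloading a line. Loads change from hour to hour, while the topology stays fixed for years. It is thus natural to ask how hard the problem is on a given topology.

Vendrell Gallart, Bent and Kia [1] prove that feasibility is NP-complete on the networks $K_{2,t}$. They bound the search space by the number of spanning trees, and suggest that all these trees must be examined in the worst case. They also propose the polynomial-time algorithm FORWARD, with a guarantee that it finds a feasible configuration whenever one exists. By their hardness theorem, no polynomial-time algorithm has this guarantee on all networks unless P = NP. We ask on which networks such a guarantee is possible, and at what cost.

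The answer is governed by the number $\beta$ of bonds. For bi-connected networks, the contributions are as follows:

- We solve the problem exactly in $O(m\beta^2)$ operations (Theorem 6).
- We embed Subset Sum with $\Omega(\log\beta/(\log\log\beta)^2)$ numbers in every network with $\beta\ge n^8$. Only loads and capacities are chosen, and one source suffices (Theorem 5).
- We nearly locate the limit of polynomial time. A family of networks is tractable if $\beta\le n^{O(1)}$. Under a non-uniform exponential-time assumption, it is intractable if $\beta\ge n^{\omega((\log\log n)^2)}$ (Corollary 11). The family need not be closed under any operation.
- We show that deciding feasibility by overload tests alone takes between $\beta/(3n^4)$ and $m\beta$ tests (Theorems 4 and 6).

*Related work*: Loss minimization is strongly NP-hard [2]. Its approximability is studied in [3,4], and greedy bounds for FORWARD are studied in [6]. Kawabata and Nishizeki [5] show that single-source feasibility on series-parallel networks is NP-complete and solvable in pseudo-polynomial time. These hardness proofs design their own networks. A lower bound for every prescribed topology, in the spirit of Marx's theorem on constraint graphs [7], appears to be new for this problem.

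Our algorithm restricts a subset recursion like that of [8] to bonds, much as [9] uses minimal separators. Section 6 is related to Ding's description of graphs without a large $K_{2,t}$ minor [10], although we prove the polynomial bounds we need directly. Embedding a hard problem in a large set family through the Sauer–Shelah lemma [11] is a known technique [12]. Here it gives only about $\log\beta/\log n$ numbers, which yields no superpolynomial bound when $\beta\le n^{\log n}$. To go further, we combine three known tools: trees of low crossing number [13], a container argument in the style of [14], and the polynomial product check of linear PCPs [15,16].

## 2 Problem Setting

A network is a connected simple graph $G=(V,E)$ with $n\ge3$ nodes and $m$ edges. Node $v$ has an integer value $p_v$, positive at sources and negative at sinks. We write $p(S)=\sum_{v\in S}p_v$ and require $p(V)=0$. Edge $e$ has an integer capacity $\bar x_e\ge0$ and an integer cost coefficient $C_e\ge0$. With $\mathbf A$ the incidence matrix of an arbitrary orientation, the problem of [1] is

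$$\min\sum_{e\in E}C_ex_e^2\quad\text{subject to}\quad \mathbf Ax=p,\quad |x_e|\le\bar x_e,\quad \{e:x_e\ne0\}\text{ is a forest}.\tag{1}$$

Any forest extends to a spanning tree by edges of zero flow. A tree edge $e$ carries $|p(S)|$, where $S$ is either component left by deleting $e$. Define

$$c_e(S)=\begin{cases}C_e\,p(S)^2&\text{if }|p(S)|\le\bar x_e,\\ \infty&\text{otherwise.}\end{cases}$$

Problem (1) asks for a spanning tree that minimizes the sum of these terms.

**Definition 1** *(Bonds and sides):* A *bond* is an unordered partition of $V$ into two nonempty sets that induce connected subgraphs. The two sets are its *sides*. The number of bonds is $\beta$. □

Every bond has all its edges in one block of $G$, and problem (1) splits at articulation nodes [1, Section 5]. We therefore assume throughout that **$G$ is bi-connected**.

## 3 Notations

Logarithms are binary unless written $\ln$. A node set is *connected* if it induces a connected subgraph. The indicator vector of a set $A$ is $\mathbf 1_A$. *Subset Sum* asks whether some subset of given integers $a_1,\dots,a_r$ sums to a given integer $a_0$.

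A set *separates* two nodes if it contains exactly one of them. Several sets divide $V$ into *classes*, two nodes being in the same class if none of the sets separates them.

The *traces* of a family $\mathcal F$ on $W$ are the sets $A\cap W$ with $A\in\mathcal F$. Their number is $\operatorname{tr}(W)$, and $W$ is *shattered* if $\operatorname{tr}(W)=2^{|W|}$. The Sauer–Shelah lemma [11] states that if no subset of $W$ with more than $d$ elements is shattered, then

$$\operatorname{tr}(W)\le\sum_{i\le d}\binom{|W|}{i}\le(|W|+1)^d.$$

The *crossed ladder* $X_t$ has nodes $u_0,\dots,u_t,w_0,\dots,w_t$. For each $i\ge1$, both $u_{i-1}$ and $w_{i-1}$ are adjacent to both $u_i$ and $w_i$.

## 4 Hardness analysis and objective statement

We first show that every network can test one linear equation on a large family of its bonds.

**Lemma 2** *(Removable node):* Every side $S$ with $|S|\ge2$ contains a node $v$ such that $v$ has a neighbor outside $S$ and $S-v$ is connected. In particular, $S-v$ is a side.

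*Proof.* Choose $v\in S$ with a neighbor outside $S$, and a component $K$ of $G[S-v]$, so that $|K|$ is maximum. Suppose there is another component $K'$. As $v$ is not an articulation node, some $v'\in K'$ has a neighbor outside $S$. Then $K+v$ lies in one component of $G[S-v']$, contradicting maximality. □

**Lemma 3** *(Two-feeder instances):* There are a node $s$, distinct neighbors $u,w$ of $s$, and an integer $\kappa$ with the following properties. Call $A\subseteq V-s$ a *feeder* if $u\in A$, $w\notin A$, and both $A$ and $V-s-A$ are connected. Let $\mathcal F$ be the family of feeders of size $\kappa$.

(a) $\beta/n^4\le|\mathcal F|\le\beta$.

(b) Give the nodes $v\ne s$ integer demands $d_v\ge2$ of total $\Delta$, all supplied by $s$, and let $0<\theta<\Delta$ be an integer. Give $su$ capacity $\theta$, give $sw$ capacity $\Delta-\theta$, give the other edges at $s$ capacity $1$, and give all remaining edges capacity $\Delta$. This instance is feasible if and only if some feeder $A$ has $d(A)=\theta$.

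*Proof.* For each bond, choose a side $S$ with $|S|\ge2$ and a node $s$ as in Lemma 2. Choose neighbors $u\in S$ and $w\notin S$ of $s$. Then $S-s$ is a feeder for $(s,u,w)$. The tuple $(s,u,w,|S|-1)$ takes at most $n^4$ values, so its most frequent value gives the lower bound in (a). The upper bound holds because distinct feeders are sides of distinct bonds.

In (b), a feasible configuration is a spanning tree in which every edge carries at least $2$. At $s$ it can use only $su$ and $sw$, and it must saturate both. The subtree below $su$ is then a feeder of demand $\theta$. Conversely, given such a feeder $A$, join spanning trees of $A$ and $V-s-A$ to $s$ by these two edges. □

An *overload test* asks, for a node set $U$ and an edge $e$, whether $|p(U)|\le\bar x_e$. Such tests suffice for the exhaustive search considered in [1]. The next result shows how much of that search is unavoidable.

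**Theorem 4** *(Number of overload tests):* Suppose an algorithm knows the bi-connected network $G$ and its capacities, but learns $p$ only through overload tests. If it decides feasibility with error probability at most $1/3$, then on some single-source instance it makes at least $\beta/(3n^4)$ tests in expectation.

*Proof.* Use Lemma 3(b) with $\theta=2n^2$ and $\Delta=2\theta$. For each $A\in\mathcal F$ define a feasible instance as follows. A node other than $s,u,w$ has demand $n+1$ if it lies in $A$, and $n-1$ otherwise. The demands $d_u,d_w$ are fixed by $d(A)=\theta$ and by the total. In a further *baseline* instance, the nodes other than $s,u,w$ have demand $n$, and $d_u=\theta-n(\kappa-1)-1$.

Since $p(V)=0$, we may assume that tested sets omit $s$. Tests against the capacities $1$ and $\Delta$ have the same answers in all these instances. A set containing neither $u$ nor $w$ always has demand below $\theta$, so a set containing both always has demand above $\theta$. If $u\in U$ and $w\notin U$, then

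$$d(U)-\theta=\begin{cases}n(|U|-\kappa)-|U\triangle A|&\text{in instance }A,\\ n(|U|-\kappa)-1&\text{in the baseline.}\end{cases}$$

As $|U\triangle A|<n$, these numbers are nonzero and have the same sign unless $U=A$. The remaining sets are complements of these in $V-s$.

Thus the baseline is infeasible, and each test distinguishes it from at most one instance $A$. For each $A$, the algorithm run on the baseline must make a distinguishing test with probability at least $1/3$. Summing over $\mathcal F$ proves the claim. □

Theorem 4 does not cover algorithms, such as FORWARD, that compute with the numerical values. Our objective is the following result, which applies to all algorithms.

**Theorem 5** *(Embedding Subset Sum in a prescribed network):* There is an absolute constant $c>0$ with the following property. Let $G$ be bi-connected with $\beta\ge n^8$, and put

$$r=\left\lfloor\frac{c\log\beta}{(\log\log\beta)^2}\right\rfloor .$$

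Every Subset Sum instance with $r$ numbers can be converted into a single-source instance of (1) on $G$ that is feasible exactly when the Subset Sum instance has a solution. The conversion takes polynomial time, given an advice string of length $n^{O(1)}$ that depends only on $G$.

The proof occupies Sections 6 and 7. We first give the corresponding upper bound.

## 5 Algorithm Design for an Optimal Radial Distribution

**Theorem 6** *(Exact solution from the bonds):* On a bi-connected network, problem (1) can be solved, or shown infeasible, in $O(m\beta^2)$ arithmetic operations. Feasibility can be decided with at most $m\beta$ overload tests.

*Proof.* Every singleton is a side. By Lemma 2, all sides are reached from singletons by adding one node at a time. They can therefore be listed, and stored in a trie, in time $O(nm\beta)$. This is within the claimed bound because $\beta\ge n$.

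Let $S$ be a side and let $v\in S$ have a neighbor outside $S$. Define $\varphi(S,v)$ as the minimum of $\sum_e c_e(D_e)$ over spanning trees of $G[S]$ rooted at $v$, where $D_e$ is the set of nodes below $e$. Then $\varphi(\{v\},v)=0$. For $|S|\ge2$ we claim that

$$\varphi(S,v)=\min_{D,v'}\ \big[\varphi(S\setminus D,v)+\varphi(D,v')+c_{vv'}(D)\big].\tag{2}$$

The minimum is over $D\subseteq S-v$ such that $D$ and $S\setminus D$ are sides, and over neighbors $v'\in D$ of $v$.

Joining two trees by $vv'$ proves "$\le$". For the converse, take a tree attaining $\varphi(S,v)$. Since $G-v$ is connected, the subtree $D$ of some child $v'$ of $v$ has a neighbor outside $S$. Both $D$ and $S\setminus D$ are connected and adjacent to the connected set $V\setminus S$. Hence both are sides, and deleting $vv'$ proves "$\ge$".

The optimum of (1) is the minimum of $\varphi(S,v)+\varphi(V\setminus S,v')+c_{vv'}(S)$ over sides $S$ and edges $vv'$ leaving $S$. Evaluate (2) in order of increasing $|S|$. Each pair $(S,D)$ takes $O(m)$ operations, and backtracking recovers the tree. Which entries are finite depends only on one overload test for each bond and each edge crossing it. □

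## 6 Graph decomposition by several bonds

The graph property behind Theorem 5 is that $j$ bonds create only quadratically many classes, up to a factor polynomial in $\log\beta$.

Put $t=\max\{3,\lfloor\log\beta\rfloor+1\}$. A connected minor of $G$ has at most $\beta$ bonds, because its branch sets can be extended to cover $V$. Both $K_{2,t}$ and $X_t$ have at least $2^t$ bonds, so neither is a minor of $G$. In particular, the following holds in every minor of $G$.

(∗) Given two disjoint connected sets, there are fewer than $t$ pairwise disjoint connected sets that avoid both and are adjacent to both.

The *cells* of two sides $S,S'$ are the components of the subgraphs induced by $S\cap S'$, $S\setminus S'$, $V\setminus(S\cup S')$ and $S'\setminus S$.

**Lemma 7** *(Two bonds):* Any two sides have at most $5t^8$ cells.

The proof is given in Appendix A.

**Lemma 8** *(Many bonds):* Any $j\ge1$ sides divide $V$ into at most $10t^{10}j^2$ classes.

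*Proof.* Every class has an edge leaving it, and this edge crosses one of the $j$ bonds. Let $S$ be one of the $2j$ sides of these bonds, and let $U$ be the set of nodes of $S$ with a neighbor outside $S$. It suffices to show that $U$ meets at most $5t^{10}j$ classes.

Pair $S$ with each given side, and consider each resulting cell $K\subseteq S$. Let $K^+$ be the component of $G[S]-(U\setminus K)$ containing $K$. The neighbors of $K^+$ in $S\setminus K^+$ lie in $U$. By (∗), applied to $K^+$ and $V\setminus S$, there are fewer than $t$ of them. Let $Z$ collect all these neighbors. Lemma 7 gives $|Z|\le5t^9j$.

Suppose $v,v'\in U$ lie in the same component of $G[S]-Z$, and let $K$ be any of the above cells containing $v$. That component meets $K^+$ and avoids its neighbors, so it lies in $K^+$. Hence $v'\in K^+\cap U\subseteq K$. It follows that $v$ and $v'$ are in the same class.

If $Z$ is empty, $U$ meets just one class. Otherwise, every component of $G[S]-Z$ is adjacent to some $z\in Z$. By (∗), applied to $\{z\}$ and $V\setminus S$, each $z$ is adjacent to at most $t-1$ components that meet $U$. Counting the nodes of $Z$ as well, $U$ meets at most $t|Z|$ classes. □

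## 7 Analysis of the Embedding

**Definition 9** *(Carrying a cube):* A family $\mathcal F$ of subsets of $V$ *carries an $r$-cube* if there are a system of integer linear equations and integer linear forms $z_1,\dots,z_r$ on $\mathbb Z^V$ such that

$$\{(z_1(\mathbf 1_A),\dots,z_r(\mathbf 1_A)) : A\in\mathcal F,\ \mathbf 1_A\text{ satisfies the system}\}=\{0,1\}^r.\qquad\square$$

**Proposition 10** *(Large families with few classes carry large cubes):* Let $H$ be sufficiently large, $|V|\le2^H$ and $2^{H/2}\le|\mathcal F|\le2^H$. Suppose any $j\ge1$ members of $\mathcal F$ divide $V$ into at most $H^{11}j^2$ classes. Then $\mathcal F$ carries an $r$-cube with $r=\Omega(H/\log^2H)$. The number of equations and all coefficients are bounded by a polynomial in $|V|$ and $H$.

### 7.1 Proof of Proposition 10

Steps 1 and 2 represent members by sparse difference vectors. They find either a large shattered set or many differences that can be chosen almost independently. In the second case, Steps 3–5 make each chosen difference select a symbol from a large alphabet. Unwanted members select signed sums of symbols, and a code forces the output to be Boolean nevertheless.

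Let $C_0\ge1$ be an absolute constant, fixed in Step 3. Call $W\subseteq V$ *large* if $N=|W|$ satisfies $\log N\ge C_0\log^2H$. Since $H$ is sufficiently large, such an $N$ exceeds every fixed power of $H$ that we use.

**Step 1 (Sparse differences).** *Every large $W$ has a tree, not necessarily a subgraph of the network, in which each member of $\mathcal F$ separates the ends of at most $N^{0.6}$ edges.*

We use the reweighting method of [13]. Give every member weight $1$. Suppose $i\ge2$ nodes of $W$ remain. We claim that some pair of them is separated by at most a fraction $N^{0.05}/\sqrt i$ of the total weight.

This is trivial for $i\le N^{0.1}$. Otherwise, draw $j=\lfloor\sqrt{i/(2H^{11})}\rfloor\ge1$ members independently in proportion to their weights. They create fewer than $i$ classes, so some pair always remains unseparated. If every pair were separated by a fraction above $2\ln N/j$, that event would have probability at most $\binom N2N^{-2}<1$. Finally, $2\ln N/j\le6H^{6.5}/\sqrt i\le N^{0.05}/\sqrt i$, which proves the claim.

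Join such a pair, discard one of its nodes, and double the weights of the members separating it. Repeating this produces a tree on $W$. The final total weight is at most $2^H\exp(2N^{0.55})$. Hence no weight was doubled more than $H+3N^{0.55}\le N^{0.6}$ times.

Call the tree edges *links*. For a link $e=vv'$, oriented arbitrarily, put

$$y_e(A)=\mathbf 1_A(v)-\mathbf 1_A(v'),\qquad \operatorname{supp}A=\{e:y_e(A)\ne0\}.$$

**Step 2 (Shrinking the ground set).** A *face* is a set of links contained in some support. Every face has *depth* at least $0$. A face $F$ has depth at least $i+1$ if, for at least $N^{0.85}$ links $e\notin F$, the set $F+e$ is a face of depth at least $i$. Let $h$ be the depth of the empty face.

At least $N^{0.85h}$ sequences of $h$ distinct links form faces, and each support contains at most $N^{0.6h}$ of them. Therefore $N^{0.25h}\le2^H$, and in particular $h\le H$.

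For a face $F$, let $\Gamma(F)$ consist of $F$ and all links $e$ for which $F+e$ is a face of depth at least that of $F$. By the definition of depth, $|\Gamma(F)|<|F|+N^{0.85}$. Given a member $A$, start with $F=\emptyset$. While $\operatorname{supp}A\not\subseteq\Gamma(F)$, add to $F$ a link of $\operatorname{supp}A\setminus\Gamma(F)$. Each addition lowers the depth, so the process ends with $|F|\le h$.

There are at most $N^h$ such faces. For one of them, at least $\operatorname{tr}(W)/N^h$ traces have their support in $\Gamma(F)$. Let $W'$ consist of the ends of the links in $\Gamma(F)$ and one fixed node of $W$. Each of these traces is determined by its restriction to $W'$. Thus

$$|W'|\le N^{0.9},\qquad \operatorname{tr}(W')\ge\operatorname{tr}(W)/N^h.$$

Start from $W=V$ and repeat Steps 1 and 2 while $W$ is large. There are at most $7\log H$ rounds. Suppose $h\log N\le H/(28\log H)$ in every round. Then the final set has at least $2^{H/4}$ traces and fewer than $2^{C_0\log^2H}$ nodes. By the Sauer–Shelah lemma, it contains a shattered set of size $\Omega(H/\log^2H)$. The coordinates of that set give the required cube, with no equations.

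We may therefore fix a large set $W$, together with its tree, such that

$$h\log N>\frac{H}{28\log H}.\tag{3}$$

In particular, $h\ge1$.

**Step 3 (Choosing a sampling scale).** For a set $I$ of links, let

$$M(I)=\max_{A\in\mathcal F}|I\cap\operatorname{supp}A|,$$

and fix a maximizer $A_I$. A *$\rho$-sample* contains each link independently with probability $\rho$. For $0\le\xi\le1$, let $\mu(\xi)$ be the expectation of $M$ on an $N^{-0.8+0.1\xi}$-sample.

We first show that $\mu(0)\ge0.9h$. The union of $h$ independent $(N^{-0.8}/h)$-samples is a sample of density at most $N^{-0.8}$. Build a face by taking one link from each of these samples in turn, keeping depth at least $h-i$ after step $i$. Each step has at least $N^{0.85}$ candidates. The probability that some step fails is at most $h\exp(-N^{0.05}/h)\le0.1$.

Choose $\xi$ maximizing the continuous function $(1-\xi)\mu(\xi)$, and put

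$$\mu=\mu(\xi),\qquad\rho=N^{-0.8+0.1\xi},\qquad\lambda=\frac{(1-\xi)\log N}{100},\qquad q=\lfloor2^\lambda\rfloor.$$

Then $\mu\ge0.9$, $\ \mu\lambda\ge0.009\,h\log N$, and $\rho q\le N^{-0.7}$.

Let $J$ be a $\rho q$-sample. Obtain a $\rho$-sample $I\subseteq J$ by keeping each link with probability $1/q$. Comparing $\xi$ with $\xi+(1-\xi)/10$ gives $\mathbb E M(J)\le10\mu/9$. Let $\mathcal E$ be the event that

$$M(I)\ge\mu/4,\qquad M(J)\le2M(I),\qquad (J\setminus I)\cap\operatorname{supp}A_I=\emptyset.$$

We bound the contribution to $\mathbb EM(I)$ of the outcomes that violate each condition.

- The first contributes at most $\mu/4$.
- When the second fails, $M(I)<M(J)-M(I)$. These outcomes contribute at most $\mu/9$.
- Given $I$, the third fails with probability at most $N^{0.6}\rho q\le1/8$. These outcomes contribute at most $\mu/8$.

Hence $\mathbb E[M(I)\mathbf 1_{\mathcal E}]\ge\mu/2>4/9=\sum_{k\ge1}k4^{-k}$. So there is a positive integer $k\ge\mu/4$ with

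$$\Pr[\mathcal E\text{ and }M(I)=k]\ge4^{-k}.\tag{4}$$

A union bound gives $\Pr[M(I)\ge k]\le2^HN^{-0.1k}$. With (4), this yields $k\le20H/\log N\le H$. By (3), there is a constant $c_1>0$, independent of $C_0$, such that

$$k\lambda\ge\frac{c_1H}{\log H},\qquad\text{and hence}\qquad\lambda\ge\frac{c_1\log N}{20\log H}\ge\frac{c_1C_0}{20}\log H.\tag{5}$$

Fix $C_0$ so that the last quantity is at least $600\log H$.

**Step 4 (A code that certifies bits).** Let $\ell=\lceil k/4\rceil$, and choose a prime $\pi$ with $4k<\pi\le8k$. Consider integer pairs $(\alpha_j,\gamma_j)$, $1\le j\le k$, subject to

$$\alpha_j=\sum_{i\le\ell}L_{ji}\alpha_i\ \ (j>\ell),\qquad\gamma_j=0\ \ (j\le\ell),\qquad\gamma_j=\sum_{i<2\ell}L'_{ji}\gamma_i\ \ (j\ge2\ell).\tag{6}$$

Here $L_{ji},L'_{ji}\in\{0,\dots,\pi-1\}$ are the Lagrange interpolation coefficients modulo $\pi$ for the points $1,\dots,\ell$ and $1,\dots,2\ell-1$, respectively. The equations themselves are over the integers.

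In any solution, $\alpha_j\equiv g(j)$ and $\gamma_j\equiv f(j)$ for polynomials over $\mathbb F_\pi$ with $\deg g<\ell$ and $\deg f\le2\ell-2$. Moreover, $f$ vanishes at $1,\dots,\ell$. Call a pair *good* if $\gamma_j\equiv\alpha_j^2-\alpha_j\pmod\pi$. We have two facts.

(C1) If at least $2\ell-1$ pairs are good, then $f=g^2-g$. Hence each of $\alpha_1,\dots,\alpha_\ell$ is $0$ or $1$ modulo $\pi$.

(C2) Every bit string $\alpha_1,\dots,\alpha_\ell$ extends to a solution whose pairs are all good and whose entries lie in $[0,\pi^3)$. Indeed, compute the other $\alpha_j$ from (6), let $\gamma_j$ be the least nonnegative residue of $\alpha_j^2-\alpha_j$ for $j<2\ell$, and compute the other $\gamma_j$ from (6).

Put $\nu=\lfloor\lambda/(12\log H)\rfloor\ge50$. For $z\in\{0,1\}^{\nu\times\ell}$, encode each row by (C2). Let $z^{(j)}\in\mathbb Z^{2\nu}$ list the $j$th pairs of all rows. Since $\pi\le H^2$, this vector takes at most $\pi^{6\nu}\le q$ values. Fix a surjection $\sigma_j$ from $\{1,\dots,q\}$ onto these values. For every $z$, fix an index $\iota_j(z)$ with $\sigma_j(\iota_j(z))=z^{(j)}$.

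**Step 5 (The linear system).** Take the sample $J$. Independently, give every link a uniformly random group $j(e)\in\{1,\dots,k\}$, sign $\varepsilon(e)\in\{\pm1\}$ and index $\iota(e)\in\{1,\dots,q\}$. Define

$$Y_j(A)=\sum_{e\in J,\ j(e)=j}\varepsilon(e)\,y_e(A)\,\big(1,\sigma_j(\iota(e))\big)\in\mathbb Z^{1+2\nu}.$$

This is linear in $\mathbf 1_A$. Our system requires the first coordinate of every $Y_j$ to be $1$, and each of the $\nu$ rows of pairs to satisfy (6). The *outputs* are the $\nu\ell$ forms $\alpha_1,\dots,\alpha_\ell$ of all rows.

*If $M(J)\le2k$, every member that satisfies the system has Boolean outputs.* In each group, the nonzero numbers $\varepsilon(e)y_e(A)$ sum to $1$. A group therefore has either one nonzero term, with coefficient $+1$, or at least three. There are at most $2k$ nonzero terms in total. So at least $k/2>2\ell-2$ groups have just one, and all pairs in those groups are good. By (C1), each output is $0$ or $1$ modulo $\pi$. Each output is also a signed sum of at most $2k$ bits. As $\pi>4k$, it equals $0$ or $1$.

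*Many outputs occur.* Fix $z$, and let $I=\{e\in J:\iota(e)=\iota_{j(e)}(z)\}$. The pair $(I,J)$ is distributed as in Step 3 and is independent of the groups and signs. Call $z$ *realized* if:

- the event in (4) holds;
- the $k$ links of $J\cap\operatorname{supp}A_I$ lie in distinct groups; and
- each of them has $\varepsilon(e)=y_e(A_I)$.

In that case $Y_j(A_I)=(1,z^{(j)})$ for all $j$. Thus $A_I$ satisfies the system and has output $z$. The probability that $z$ is realized is at least

$$4^{-k}\cdot\frac{k!}{k^k}\cdot2^{-k}\ge2^{-5k}.$$

Fix an outcome in which at least $2^{\nu\ell-5k}\ge2^{\nu\ell/2}$ matrices are realized. Since at least one is realized, $M(J)\le2k$, so all outputs are Boolean. We have $\sum_{i\le\nu\ell/10}\binom{\nu\ell}{i}\le2^{0.47\nu\ell}$. By the Sauer–Shelah lemma, more than $\nu\ell/10$ output coordinates are shattered. Keeping these forms gives a cube. By (5), its dimension is $\Omega(k\lambda/\log H)=\Omega(H/\log^2H)$.

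There are $O(\nu k)=O(H^2)$ equations, and their coefficients are $O(|V|k\pi^4)$. □

### 7.2 Proof of Theorem 5

Put $H=\log\beta$. By taking $c$ small, we may assume that $H$ is sufficiently large. Let $\mathcal F$ be the family of Lemma 3. Since $\beta\ge n^8$, we have $2^{H/2}\le|\mathcal F|\le2^H$ and $n\le2^H$. The members of $\mathcal F$ are sides, so Lemma 8 supplies the remaining hypothesis of Proposition 10. Hence $\mathcal F$ carries an $r$-cube.

The advice consists of $s,u,w,\kappa$, the system and the forms. Its length is polynomial in $n$ because $H\le n$.

Given a Subset Sum instance, append the equation $\sum_ia_iz_i=a_0$. The instance has a solution exactly when some member of $\mathcal F$ satisfies the enlarged system. Write this system as $\langle\mathbf b_i,\mathbf 1_A\rangle=\tau_i$, omitting the coordinate of $s$.

Choose an integer $B>\max_i(\|\mathbf b_i\|_1+|\tau_i|)$, and put $\mathbf b=\sum_iB^i\mathbf b_i$ and $\tau=\sum_iB^i\tau_i$. Every residual is smaller than $B$ in absolute value. The system is therefore equivalent to the single equation $\langle\mathbf b,\mathbf 1_A\rangle=\tau$.

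Finally, put

$$K=\|\mathbf b\|_1+|\tau|+2,\qquad d_v=K+\mathbf b(v),\qquad\theta=K\kappa+\tau.$$

Then $d_v\ge2$. Also $0<\theta<\Delta$, because $1\le\kappa\le n-2$. A feeder has $d(A)=\theta$ exactly when $|A|=\kappa$ and $\langle\mathbf b,\mathbf 1_A\rangle=\tau$. Lemma 3(b) completes the reduction. □

## 8 Complexity

The Exponential Time Hypothesis rules out subexponential algorithms for Subset Sum, by sparsification [17] and the standard reduction from 3-SAT. A statement about individual networks needs a non-uniform version that holds at all large lengths.

**Assumption 1** *(Exponential circuits for Subset Sum):* There is $\delta>0$ such that, for all sufficiently large $r$, every Boolean circuit deciding Subset Sum on $r$ numbers of $r^2$ bits has size at least $2^{\delta r}$. □

**Corollary 11** *(Limit of feasibility guarantees):* Consider bi-connected networks.

(a) On every family with $\beta\le n^{O(1)}$, problem (1) is solvable in polynomial time.

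(b) Under Assumption 1, there are constants $c',c''>0$ such that the following holds for every network with $\beta\ge n^8$. Any circuit deciding feasibility on that network, for data of $n^{c''}$ bits, has size at least $\beta^{c'/(\log\log\beta)^2}-n^{c''}$.

(c) Under Assumption 1, suppose $\log\beta/(\log n\,(\log\log n)^2)$ is unbounded on a family. Then no polynomial-time algorithm finds a feasible configuration for every feasible instance on that family.

Parts (b) and (c) hold even with a single source.

*Proof.* Part (a) follows from Theorem 6, whose intermediate numbers have polynomial length. For (b), hard-wire the advice of Theorem 5. Since $r\le n$, the conversion is a circuit of size $n^{O(1)}$. Composing it with a feasibility circuit decides Subset Sum on $r$ numbers. Bounded values of $r$ are absorbed by $c''$.

For (c), run the algorithm up to its time bound and check its output. This decides feasibility in polynomial time. If $\log\beta\ge K\log n\,(\log\log n)^2$ with $K\ge8$ and $n\ge4$, then $\beta\ge n^8$ and

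$$\frac{\log\beta}{(\log\log\beta)^2}\ge\frac{K}{(\log K+3)^2}\log n.$$

As $K$ can be arbitrarily large, this contradicts (b). □

**Remark 12** *(Loss minimization without capacities):* Theorem 5 also gives a reduction to exact loss minimization with no capacities. In Lemma 3, set $C_{su}=\Delta-\theta$ and $C_{sw}=\theta$. Give the other edges at $s$ cost coefficient $\Delta^3$, and all remaining edges coefficient $0$. A tree that sends $x$ through $su$ and $\Delta-x$ through $sw$ has loss

$$\Delta\theta(\Delta-\theta)+\Delta(x-\theta)^2.$$

Using any other edge at $s$ costs more than $\Delta^3$. Thus the optimum equals $\Delta\theta(\Delta-\theta)$ exactly when some feeder has demand $\theta$. □

## 9 Demonstration Example

The table compares the two counts on four topologies.

| Network | Spanning trees | Bonds |
|---|---|---|
| Ladder on $n$ nodes | $2^{\Theta(n)}$ | $\binom n2$ |
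| $K_{2,t}$, used in [1] | $t\,2^{t-1}$ | $2^t+t$ |
| Two nodes joined by $k$ paths of $q$ edges | $k\,q^{k-1}$ | $q^k+k\binom q2$ |
| Complete graph | $n^{n-2}$ | $2^{n-1}-1$ |

In a ladder, as in any bi-connected outerplanar network, the sides are the arcs of the outer cycle. Theorem 6 is polynomial there, even when the spanning trees are exponentially many.

In the third row, take $k=\lceil(\log\log q)^3\rceil$. No side alternates on four interior nodes of one path, so a shattered set has at most $3k+2$ nodes. Placing one number on each node of a shattered set, as the reduction in [1] does, produces only instances solvable in polynomial time. Yet $\beta=n^{\Theta((\log\log n)^3)}$, so Corollary 11(c) applies under Assumption 1.

## 10 Conclusions

On every bi-connected network, radial reconfiguration can be solved in time quadratic in the number of bonds, up to a polynomial factor. The number of bonds also determines how many overload tests are needed, up to a polynomial factor. Under Assumption 1, no topology allows the exponent of $\beta$ to be reduced by more than a factor $O((\log\log\beta)^2)$, apart from a polynomial additive term. These results limit any feasibility guarantee of the kind proposed for FORWARD.

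We have not removed the factor $(\log\log\beta)^2$. Doing so would show, under the same assumption, that a family is tractable exactly when it has polynomially many bonds.

## Appendix A Proofs

*Proof of Lemma 7.* Contract each cell to a node. The four kinds of cells, in the order of their definition, become independent sets $A,B,C,D$. The unions $A\cup B$, $B\cup C$, $C\cup D$ and $D\cup A$ are nonempty and connected. Complementing $S$ or $S'$ if necessary, assume that $A$ is largest. Since $4(t^8+t)\le5t^8$, it suffices to derive a contradiction from $|A|\ge t^8+t$.

The sets $B$ and $D$ are nonempty because $A$ is independent. If $C$ were empty, then $B$ and $D$ would be single nodes adjacent to all of $A$, contrary to (∗). So all four sets are nonempty, and each node has a neighbor in both cyclically adjacent sets.

Choose spanning trees $T_{AB},T_{CD},T_{AD}$ of the corresponding unions. Each has fewer than $t$ leaves. Otherwise its non-leaf nodes and the complementary union would violate (∗), since every leaf is adjacent to both.

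At least $t^8$ nodes $a\in A$ are therefore not leaves of $T_{AD}$. For each of them make the following choices:

- Take two neighbors $d,d'\in D$ of $a$, and let $Q_a$ be the path between them in $T_{CD}$.
- Take an interior node $c\in C$ of $Q_a$, and a neighbor $b\in B$ of $c$.
- Let $P_a$ be the path from $a$ to $b$ in $T_{AB}$.

Every path in a tree extends to a path between two leaves, and each of our trees has fewer than $t^2/2$ of these. Hence there are paths $P\subseteq T_{AB}$ and $Q\subseteq T_{CD}$ such that $P_a\subseteq P$ and $Q_a\subseteq Q$ for at least $4t^4$ nodes $a$. Keep only these nodes.

An edge of $Q$ lies in fewer than $t$ of the paths $Q_a$. This follows from (∗), because each corresponding node $a$ is adjacent to both parts of $Q$ left by deleting that edge. So each node of $Q$ lies in fewer than $2t$ of these paths. Intervals with this overlap split into $2t$ families of pairwise disjoint intervals. We can thus keep $2t^3$ nodes whose paths $Q_a$ are disjoint.

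An edge of $P$ now lies in fewer than $t$ of the remaining paths $P_a$. This again follows from (∗), because the connected sets $Q_a$ are disjoint and each is adjacent to both ends of $P_a$. In the same way, we keep $t^2$ nodes whose paths $P_a$ are also disjoint.

By the Erdős–Szekeres theorem, a sequence of $t^2$ distinct numbers has a monotone subsequence of length $t$. After reversing $Q$ if necessary, we obtain $t$ nodes whose paths occur in the same order along $P$ and $Q$.

For the $i$th of these nodes, name $d,d'$ so that $d<c<d'$ along $Q$. If $a<b$ along $P$, select the edges $ad'$ and $bc$. Otherwise select $bc$ and $ad$. In either case we obtain nodes $y_i<y_i'$ of $P_a$ and $z_i<z_i'$ of $Q_a$, with edges $y_iz_i'$ and $y_i'z_i$.

Cut $P$ just after each $y_i$, and cut $Q$ just after each $z_i$. Contracting the $t+1$ pieces of each path produces an $X_t$ minor, a contradiction. □
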